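# Generic Nonparametric Identification of Autonomous Equations in Granger Mediation Models with Feedback

Claude

*Autonomous unpublished manuscript*

SUMMARY: Under unmeasured confounding, the time series of one participant reveal only the reduced form of a linear mediation model. We study what the distribution of reduced forms across participants reveals. An equation is called autonomous if its coefficients vary across participants independently of those of the other equations. We assume at least six exogenous or predetermined regressors with smoothly distributed coefficients, stable instantaneous feedback, and a support or moment condition. From the reduced forms we construct a linear map whose null space contains one tensor for each autonomous equation. If these tensors span the null space, the coefficient distribution of each autonomous equation is identified up to scale and labeling. We prove that this rank condition holds generically for every directed graph, cyclic or not, even when the remaining equations are dependent. When all equations are autonomous, it identifies the joint distribution of all direct, indirect and feedback effects. No excluded instrument, causal ordering or parametric family is required. The errors need only be orthogonal to the regressors, so the confounding may differ arbitrarily between participants. We also give an estimator that is consistent over compact model classes, and show that the rank condition cannot be dropped.

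## 1. Introduction

Mediation analysis of functional magnetic resonance imaging (fMRI) data asks how much of the effect of a stimulus on one brain region passes through another. Randomizing the stimulus does not answer this question. Unmeasured activity affects both regions, and the two regions may influence each other within a single scan.

Zhao and Luo (2017) introduced Granger Mediation Analysis (GMA) for this setting. They showed that the correlation between the mediator and outcome errors cannot be identified from one participant. Following Zhao and Luo (2014), they proposed to recover it by pooling participants. Their two-level model assumes a correlation common to all participants, normal random effects, and one instantaneous path of known direction. This raises a general question: how much of a causal system does variation between participants identify by itself?

Independent variation of mechanisms is a known source of identification. In multisite trials and Mendelian randomization, it identifies an average or constant effect of known direction (Reardon and Raudenbush, 2013; Kolesár et al., 2015; Bowden et al., 2015). Ghassami et al. (2018) and Huang et al. (2019) use it to orient acyclic graphs with uncorrelated errors. Recent models with unit-specific coefficients are also acyclic (Heurtebise et al., 2025; Thompson et al., 2026).

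When the instantaneous coefficients are the same for all units, more is known. Independent component analysis then applies, also with feedback (Comon, 1994; Lacerda et al., 2008). Mo and Zhao (2026) apply it to variant-level effects to identify bidirectional causation without selecting instruments. Rothenhäusler et al. (2015) and Zou et al. (2026) use changes in the error variances while keeping the confounding fixed. With random instantaneous coefficients, there is no common mixing matrix to recover. For such simultaneous equations, Masten (2018) identifies marginal coefficient distributions in two-equation systems using excluded instruments, and shows that the joint distribution is not identified in his cross-sectional setting.

In this paper, we identify whole coefficient distributions in systems with random feedback and no excluded instruments. The reduced form of a participant is equivalent to the linear span of that participant's structural equations. The problem is therefore to recover independent random vectors from the distribution of a subspace that they help to span. We solve it under the smoothness, stability and support conditions of Section 2.2, with at least six regressors and an explicit rank condition (Theorem 1). The rank condition is generic, and six regressors suffice however many regions there are (Theorem 2). Only the equation of interest has to vary independently of the rest, and this assumption restricts the observed distribution. To our knowledge, no earlier result identifies these distributions without exclusion or ordering restrictions.

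The method rests on a sign change. Append to a participant's equations an independent copy of an autonomous equation. Exchanging the two copies preserves the distribution but reverses the sign of their exterior product. Suitable odd moments of that product must vanish, which gives a *linear* equation for the unknown distribution. The product formula behind this step is a third-order analogue of the Kac–Rice formula for independent random hypersurfaces in Mathis and Stecconi (2022).

Section 2 gives the model and the results. Section 3 presents a counterexample, Section 4 relates the results to the GMA experiment, and Section 5 discusses limitations. All proofs are in the supplementary materials.

## 2. Model

### 2.1 *A mediation model with feedback*

We suppress the participant index. Let $Y_t\in\mathbb R^d$, $d\ge2$, contain the mediators and the outcome at time $t=1,\dots,T$, and let $X_t\in\mathbb R^k$ contain the regressors. The first-level model is

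$$Y_t=BY_t+AX_t+E_t,\tag{1}$$

where $B$ has zero diagonal and is otherwise of unknown pattern. The matrices $B$ and $A$ are constant in time and random across participants. Put

$$\Gamma=I-B,\qquad W=(\Gamma,A),\qquad \Pi=\Gamma^{-1}A,\qquad m=d+k.$$

Row $j$ of $W$, written $w_j=(\gamma_j,a_j)\in\mathbb R^m$, holds the coefficients of equation $j$. The reduced form is $Y_t=\Pi X_t+\Gamma^{-1}E_t$. By a *model* we mean a law for $W$, and two models are *equivalent* if they give the same law for $\Pi$.

Equation $j$ is *autonomous* if $w_j$ is independent of the collection of all other rows. We write $\mathcal A$ for the set of autonomous equations, $s$ for its size, and $W_0$ for the block of remaining rows. The autonomous rows and $W_0$ are mutually independent. The rows within $W_0$ may be dependent. Note that $s=d-1$ cannot occur.

### 2.2 *Assumptions and causal interpretation*

Throughout the paper $k\ge6$. We use the following assumptions.

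(A1) Participants are independent and identically distributed. Within a participant, $T^{-1}\sum_tX_tX_t^\top$ converges in probability to a nonsingular matrix, and $T^{-1}\sum_tE_tX_t^\top$ converges in probability to zero.

(A2) Almost surely, the matrix of absolute values $|B|$ has spectral radius below one.

(A3) Given $\Gamma$, the matrix $A$ has a density $f(A\mid\Gamma)$ that is continuously differentiable in $A$. With $r=dk+5$, there is a function $K$ such that

$$f+\|\nabla_Af\|\le K(\Gamma)(1+\|A\|)^{-r},\qquad \mathbb E\{K(\Gamma)\|\Gamma\|^r\}<\infty .$$

(A4) Either the continuous density of $\Pi$ is positive everywhere, or $\mathbb E\exp(\epsilon\|\Pi\|)<\infty$ for some $\epsilon>0$.

A model satisfying (A2) and (A3) is called *admissible*. In such a model $\Pi$ has a continuous density $p$ (Section A.1).

Under (A1), least squares recovers each participant's $\Pi$ as $T\to\infty$, so the law of $\Pi$ is observable. If $X_t$ consists of randomized stimulus regressors, the errors may be serially correlated. If it includes lags of $Y_t$, the errors should be innovations. In both cases their law may differ between participants and may depend on $W$.

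Assumption (A2) says that sums over directed paths converge absolutely. It holds for every acyclic graph, and it implies that all principal minors of $\Gamma$ are positive. Assumption (A3) imposes no smoothness on the law of $B$, whose entries may be zero, constant, discrete or continuous. The results can also be applied to any six columns of $A$ and $\Pi$, leaving the other columns unrestricted.

We read (1) structurally: an intervention replaces an equation and leaves the other equations and the errors unchanged. Let variable $d$ be the outcome. A change $v$ in the stimulus regressors has total effect $(\Pi v)_d$ and direct effect $a_dv$. The indirect effect is their difference. For $d=2$ it equals

$$\frac{B_{21}(a_1+B_{12}a_2)v}{1-B_{12}B_{21}}.\tag{2}$$

Lagged and path-specific effects are likewise functions of $W$.

### 2.3 *Method*

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $\Lambda$ be its exterior algebra. We multiply elements of $\Lambda\otimes\Lambda\otimes\Lambda$ by taking the exterior product in each of the three positions. Thus $x^{\otimes3}y^{\otimes3}=(x\wedge y)^{\otimes3}$ for vectors $x$ and $y$. Because three is odd,

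$$SS'=-S'S\quad\text{and}\quad SS=0\qquad\text{for }S,S'\in(\mathbb R^m)^{\otimes3}.\tag{3}$$

Let $\pi(\Pi)$ be the exterior product of the rows of $(I,\Pi)$. Its coordinates are $1$ and, up to sign, the minors of $\Pi$. For $V\in\mathbb R^{k\times3}$ of rank three and $U\in\mathbb R^{d\times3}$, define

$$H=\begin{pmatrix}-U\\V\end{pmatrix},\qquad Q(H)=\int_{\Pi V=U}\pi(\Pi)^{\otimes3}\,p(\Pi)\,d\Pi .\tag{4}$$

In integrals of this kind, each row carries Lebesgue measure on its affine subspace, divided by $\det(V^\top V)^{1/2}$. Hence $Q(H)$ is the density of $\Pi V$ at $U$, multiplied by the conditional third moments of the minors.

Let $\mathcal H$ be the open set of those $H$ for which $\Pi V=U$ has a solution with $p(\Pi)>0$. Write $H^\perp=\{w:wH=0\}$, and let $\operatorname{Sym}^3(H^\perp)$ be the space of symmetric three-way tensors on it. Define

$$\mathcal N(H)=\{S\in\operatorname{Sym}^3(H^\perp):S\,Q(H)=0\}.\tag{5}$$

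This is the null space of a finite matrix determined by the law of $\Pi$.

For an autonomous equation, let $f_j(a\mid\gamma)$ be the conditional density of $a_j$ given $\gamma_j$. The unobserved counterpart of (4) is

$$Q_j(H)=\mathbb E\int_{aV=\gamma_jU}(\gamma_j,a)^{\otimes3}f_j(a\mid\gamma_j)\,da .\tag{6}$$

Define $Q_0(H)$ in the same way from the exterior product of the rows of $W_0$, with $Q_0=1$ if $s=d$.

LEMMA 1: *In an admissible model, $Q(H)=\pm Q_0(H)\prod_{j\in\mathcal A}Q_j(H)$. For $H\in\mathcal H$, the tensors $Q_j(H)$, $j\in\mathcal A$, are linearly independent elements of $\mathcal N(H)$. In particular, $\dim\mathcal N(H)\ge s$.*

The factorization holds under feedback because we match three linear constraints with moments of order three. The constraints contribute the Jacobian $(\det\Gamma)^3$, which cancels the unobserved random factor in $\pi(\Pi)=w_1\wedge\dots\wedge w_d/\det\Gamma$. Our rank condition requires equality in the bound of Lemma 1.

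(R) $\dim\mathcal N(H)=s$ for all $H$ in a dense subset of $\mathcal H$.

THEOREM 1: *Let $k\ge6$, and let $W$ follow an admissible model satisfying (A4) and (R). Let $W'$ follow any equivalent admissible model, with autonomous set $\mathcal A'$. Then there is an injection $\sigma:\mathcal A'\to\mathcal A$ such that the random lines $\mathbb Rw'_l$ and $\mathbb Rw_{\sigma(l)}$ have the same law for every $l\in\mathcal A'$.*

Thus no equivalent admissible model can contain a spurious autonomous equation. The competing model may have a different graph and different dependence among its other equations, and it need not satisfy (R). It remains to attach each equation to its variable.

COROLLARY 1: *Assume the conditions of Theorem 1.*

*(a) If all equations are autonomous in both models, then $(B,A)$ and $(B',A')$ have the same law. Hence the directed graph and the joint distribution of all direct, indirect and feedback effects are identified.*

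*(b) Suppose that the outcome equation is autonomous in both models. Suppose also that either $s=1$, or the autonomous rows of $B$ and $B'$ have entries in $(-1,1)$ almost surely. Then $w_d$ and $w'_d$ have the same law. Hence the distribution of the direct effect is identified, and so is the mean indirect effect if $\mathbb E\|\Pi\|<\infty$.*

Part (b) allows dependence among the mediator equations, as well as feedback from the outcome to the mediators.

### 2.4 *The rank condition is generic*

We perturb a model without changing its graph or support. Fix an admissible model $P$ and a set $\mathcal A$ of its autonomous equations, of size $s\ne d-1$. This set may be a proper subset of the autonomous equations, and $W_0$ again denotes the other rows. Let $\mathcal G$ be the separable Banach space of tuples $g=(g_0,(g_j)_{j\in\mathcal A})$ of $C^1$ functions that vanish at infinity together with their gradients. Define

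$$dP_g\ \propto\ \exp\Big\{g_0(W_0)+\sum_{j\in\mathcal A}g_j(w_j)\Big\}\,dP .\tag{7}$$

Every $P_g$ is admissible, has the same null sets as $P$, and keeps the equations in $\mathcal A$ autonomous. It satisfies (A4) whenever $P$ does.

THEOREM 2: *Let $k\ge6$ and $d\ge2$. For every such $P$ and $\mathcal A$, there is a dense $G_\delta$ set of $g\in\mathcal G$ for which $P_g$ has autonomous set exactly $\mathcal A$ and satisfies (R). This set has probability one under every Gaussian measure on $\mathcal G$ with full support.*

Generically, then, the observable number $\min_{H\in\mathcal H}\dim\mathcal N(H)$ counts the autonomous equations. The case $s=0$ shows that autonomy can be refuted: when the dependence among all equations is generic, no equivalent admissible model has an autonomous equation.

### 2.5 *Estimation*

Let $\hat\Pi_1,\dots,\hat\Pi_N$ be the least squares estimates from $N$ participants. Let $\mathcal P$ be a weakly compact class of admissible models. Choose $\hat P\in\mathcal P$ to minimize the bounded Lipschitz distance between its implied law of $\Pi$ and the empirical law of the $\hat\Pi_i$.

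COROLLARY 2: *Assume (A1). Suppose that the true model lies in $\mathcal P$ and satisfies (A4) and (R). If every member of $\mathcal P$ meets the conditions on $W'$ in Corollary 1(a), then $\hat P$ converges weakly to the true model, in probability, as $N,T\to\infty$ at any relative rate. Under the conditions of Corollary 1(b), the same holds for the law of $w_d$.*

One compact class is obtained by fixing the equations required to be autonomous, a compact set of values of $W$ on which (A2) holds, and a Lipschitz constant for $\nabla_Af$. In this class the identified mean effects are also estimated consistently.

## 3. A Counterexample

When $B$ is constant, independence and non-normality suffice for identification by the Darmois–Skitovich theorem (Comon, 1994). When $B$ is random they do not, however large $k$ is. The following example uses the parameter independence of the normal–Wishart distribution (Geiger and Heckerman, 2002).

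Let $\Omega$ be a $d\times d$ Wishart matrix with identity scale and $\nu$ degrees of freedom. Given $\Omega$, let the columns of $\Pi$ be independent $N(0,\Omega^{-1})$ vectors. Then $\Pi$ has a positive density.

Choose any ordering of the variables. Write $\Omega=\Gamma^\top D\Gamma$, with $D$ diagonal and $\Gamma$ unit triangular in that ordering. By Bartlett's decomposition, the rows of $D^{1/2}\Gamma$ are independent. Given $\Omega$, the rows of $A=\Gamma\Pi$ are independent $N(0,D_{jj}^{-1}I)$ vectors. All equations are therefore autonomous, and their free coefficients have multivariate $t$ distributions. Given $\gamma_j$, the row $a_j$ has a $t$ distribution with scale proportional to $\|\gamma_j\|$. So (A3) holds for large $\nu$, with $K$ a multiple of $\|\Gamma\|^{dr}$.

Every causal ordering thus yields an admissible model for the same law of $\Pi$. For $d=2$ and $v\neq 0$, the indirect effect (2) is almost surely nonzero in one model and identically zero in the other. Hence (R) cannot be removed from Theorem 1, or replaced by non-normality.

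## 4. Implications for the fMRI Experiment

Zhao and Luo (2017) analyze two motor regions under randomized GO and STOP stimuli. Two specifications of such an experiment provide enough regressors.

The first convolves each stimulus type with the canonical hemodynamic response and its temporal and dispersion derivatives, which gives $k=6$. The errors may then be autoregressive, as in GMA, with a different correlation for each participant. With both equations autonomous, (R) asks that a matrix with 35 columns have rank 33.

The second is the regression that they fit with two lags, which has $k=7$. Here the lag coefficients must be regarded as free structural parameters. The exact constraints in their equation (7), which derive the lag coefficients from an error autoregression, would violate (A3).

In either specification, under (A1)–(A4) and (R), autonomy replaces the common error correlation, the normal random effects and the known direction. Corollary 1(a) then identifies, for example, the proportion of participants whose indirect effect is negative. We have not reanalyzed these data.

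## 5. Discussion

With six regressors, the distribution of reduced forms generically determines how many equations vary independently and what their coefficient distributions are, up to scale and labeling. Neither feedback nor participant-specific confounding prevents this.

Autonomy is a substantive assumption. A participant-wide hemodynamic gain, for instance, would generally violate it. Observed sources of dependence can be handled by conditioning on covariates, and Lemma 1 supplies a necessary condition against which unobserved ones can be checked.

Several questions remain open. Condition (R) is sufficient, and we do not claim that it is necessary or that it holds in special families such as normal random effects. We do not settle the case $k\le5$. Corollary 2 gives neither a convergence rate nor an efficient algorithm, and a practical test based on (5) will require further work.

# Supplementary Materials

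## A Theory and Proof

### A.1 Proof of Lemma 1

*Proof.* The density of $\Pi$ is

$$p(\Pi)=\mathbb E\{(\det\Gamma)^kf(\Gamma\Pi\mid\Gamma)\},$$

where the expectation is over $\Gamma$. It is continuous by (A3) and dominated convergence. Equivalent admissible models therefore share $p$, $Q$, $\mathcal H$ and $\mathcal N$ pointwise.

Integrate $f$ over the other rows of $A$ and average over the other rows of $\Gamma$. This gives a $C^1$ version of $f_j$ with

$$f_j+\|\nabla f_j\|\le K_j(\gamma)(1+\|a\|)^{-k-5},\qquad \mathbb E\{K_j(\gamma_j)\|\gamma_j\|^r\}<\infty .\tag{8}$$

The same operation gives a continuous conditional density $f_0$ for the remaining block. By independence and continuity, for almost every $\Gamma$ we have $f=f_0\prod_{j\in\mathcal A}f_j$ at every $A$.

In (4), fix $\Gamma$ and substitute $A=\Gamma\Pi$. This maps $\{\Pi V=U\}$ onto $\{AV=\Gamma U\}$ with Jacobian $(\det\Gamma)^{k-3}$. Since $w_1\wedge\dots\wedge w_d=(\det\Gamma)\pi(\Pi)$, we obtain

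$$Q(H)=\mathbb E\int_{AV=\Gamma U}(w_1\wedge\dots\wedge w_d)^{\otimes3}f(A\mid\Gamma)\,dA .$$

The integrand is $O\{K(\Gamma)\|\Gamma\|^{3d}(1+\|A\|)^{3d-r}\}$ on a space of dimension $d(k-3)$, so the integral converges absolutely. The constraint is $a_jV=\gamma_jU$ for each row separately. Fubini's theorem and multilinearity give the factorization.

Clearly $Q_j(H)\in\operatorname{Sym}^3(H^\perp)$, and $Q_jQ=0$ by (3). The coefficient of $(e_1\wedge\dots\wedge e_d)^{\otimes3}$ in $Q(H)$ is $\int_{\Pi V=U}p$, which is positive on $\mathcal H$. By (3), a linear dependence among the $Q_j(H)$ would force $Q(H)=0$. So they are independent on $\mathcal H$. □

### A.2 Two auxiliary lemmas

The first lemma passes from pointwise linear algebra to constant coefficients.

**Lemma A.1.** *Suppose that an admissible model satisfies (R). Let $Q'$ be the tensor (6) of an autonomous equation in an equivalent admissible model. Then $Q'=\sum_{j\in\mathcal A}c_jQ_j$ on $\mathcal H$, with locally constant coefficients $c_j$.*

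*Proof.* We first show that $Q_j$ is $C^1$. Near a given $H$, solve $aV=\gamma U$ for three coordinates of $a$ and integrate over the other $k-3$. The derivatives of the solved coordinates with respect to $H$ are $O(\|w\|)$. By (8), the differentiated integrand is locally bounded by a multiple of $K_j(\gamma)\|\gamma\|^4(1+\|\tilde a\|)^{-k-1}$, where $\tilde a$ denotes the free coordinates. Dominated convergence applies. The same holds for $Q'$.

For a column $c\in\{1,2,3\}$ of $H$ and a tensor field $S$, set

$$\partial_cS=\sum_{i=1}^m(e_i\otimes1\otimes1)\frac{\partial S}{\partial H_{ic}} .$$

For any smooth $\phi$ on $\mathbb R^3$ we have $\partial_c\{w^{\otimes3}\phi(wH)\}=0$, because $w\wedge w=0$. Let $\phi_\epsilon$ be a smooth, compactly supported approximate identity. The integral (6), taken over $aV=\gamma_jU+z$, is jointly continuous in $(H,z)$. Hence $\mathbb E\{w_j^{\otimes3}\phi_\epsilon(w_jH)\}\to Q_j(H)$ locally uniformly. It follows that $\partial_cQ_j=0$ in the sense of distributions, and therefore pointwise. Likewise $\partial_cQ'=0$.

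By Lemma 1, applied to both models, and (R), $Q'$ lies in the span of the $Q_j$ on a dense subset of $\mathcal H$. The $Q_j$ are independent throughout $\mathcal H$. By continuity, $Q'=\sum_jc_jQ_j$ on all of $\mathcal H$, and the $c_j$ are $C^1$.

Let $\theta_j$ be the gradient of $c_j$ with respect to column $c$. Applying $\partial_c$ gives $\sum_j(\theta_j\otimes1\otimes1)Q_j=0$. Multiply by all factors of $Q$ other than $Q_j$. By (3), only one term survives, so

$$\int_{\Pi V=U}(\theta_j\wedge\pi)\otimes\pi\otimes\pi\;p\,d\Pi=0 .$$

Apply $\theta_j\wedge\cdot$ in the second position, and take the coefficient of $e_1\wedge\dots\wedge e_d$ in the third. Contracting the first two positions then yields

$$\int_{\Pi V=U}\|\theta_j\wedge\pi\|^2\,p\,d\Pi=0 .$$

So $\theta_j$ lies in the row space of $(I,\Pi)$ for all $\Pi$ in a nonempty relatively open subset of $\{\Pi V=U\}$. On that set $\theta_j=(x,x\Pi)$ for a fixed $x\in\mathbb R^d$. Since $k>3$, $x\Pi$ can be constant there only if $x=0$. Hence $\theta_j=0$ for each of the three columns. □

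For an autonomous equation and $v\in\mathbb R^k\setminus\{0\}$, define the deterministic function

$$F_j(y,v)=\mathbb E\operatorname{sgn}(a_jv-\gamma_jy),\qquad y\in\mathbb R^d .$$

The argument of the sign is almost surely nonzero, since $a_j$ has a conditional density.

**Lemma A.2.** *Suppose that (A2) holds and that $A$ has a density given $\Gamma$. Fix $v\ne0$, let $\mathcal A$ be a set of $s$ autonomous equations, and put $\zeta_j=F_j(\Pi v,v)$. Then each $\zeta_j$ is uniform on $[-1,1]$, and the support of $(\zeta_j)_{j\in\mathcal A}$ contains $\{-1,1\}^s$.*

*Proof.* Take $j=1$ for notation, and condition on all other rows. A subscript $-1$ denotes the indices $2,\dots,d$. The solutions of $\gamma_ly=a_lv$ for $l\ge2$ are $y(t)=(t,\beta t+\alpha v)$, where

$$\beta=(I-B_{-1,-1})^{-1}B_{-1,1},\qquad \alpha=(I-B_{-1,-1})^{-1}A_{-1}.$$

For any row $w=(\gamma^{(1)},\gamma^{(-1)},a)$ we have

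$$av-\gamma y(t)=(a-\gamma^{(-1)}\alpha)v-t\lambda(w),\qquad \lambda(w)=\gamma^{(1)}+\gamma^{(-1)}\beta .\tag{9}$$

By the Schur complement formula, $\lambda(w_1)=\det\Gamma/\det\Gamma_{-1,-1}>0$. Set

$$\xi(w)=\frac{(a,-\gamma^{(-1)})}{\lambda(w)},\qquad \tau=\xi(w_1)\begin{pmatrix}v\\ \alpha v\end{pmatrix}.$$

Then $\Pi v=y(\tau)$. The conditional distribution function $G$ of $\tau$ is continuous. By autonomy and (9),

$$F_1(y(t),v)=1-2G(t).\tag{10}$$

Thus $\zeta_1=1-2G(\tau)$ is uniform.

For the second claim, fix $\varepsilon\in\{-1,1\}^s$. Draw one copy of $W_0$ and $q$ independent copies $w_j^1,\dots,w_j^q$ of each row in $\mathcal A$. Define $\psi:\mathbb R^d\to\mathbb R^d$ by

$$\psi_j(y)=\min_{i\le q}\varepsilon_j(a_j^iv-\gamma_j^iy)\quad(j\in\mathcal A),\qquad \psi_j(y)=a_jv-\gamma_jy\quad(j\notin\mathcal A).$$

Each of the $q^s$ selections of copies has the law of $W$. Almost surely, all affine pieces of $\psi$ therefore have nonzero determinants of the same sign. A standard degree argument shows that $\psi$ is onto. Indeed, it is continuous and proper, and at a generic point of its image every preimage contributes the same sign to the degree.

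At a zero $y$ of $\psi$, some selection satisfies $y=\Pi v$, and every unselected copy satisfies $\varepsilon_j(a_j^iv-\gamma_j^iy)\ge0$. A union bound over the selections gives

$$1\le q^s\,\mathbb E\Big[\Big\{\prod_{j\in\mathcal A}\frac{1+\varepsilon_j\zeta_j}{2}\Big\}^{q-1}\Big].$$

This holds for all $q$, so the product in braces has essential supremum one. Hence $\varepsilon$ belongs to the support. □

### A.3 Proof of Theorem 1

We use the injectivity of the spherical Radon transform: a continuous even function on the unit sphere of $\mathbb R^k$ is zero if its integrals over all great subspheres of one fixed dimension between $1$ and $k-2$ vanish (Helgason, 2011, Chapter III, §1).

*Proof.* **Step 1: restriction to one component.** For $\Pi$ with $p(\Pi)>0$, let $\mathcal H_\Pi\subset\mathcal H$ consist of all $H$ with $U=\Pi V$. This set is connected, because the $k\times3$ matrices of rank three form a connected set. Fix a connected component $\mathcal H_*$ of $\mathcal H$, and let

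$$\mathcal O=\{\Pi:p(\Pi)>0,\ \mathcal H_\Pi\subset\mathcal H_*\}.$$

The set $\mathcal O$ is open and nonempty, so it has positive probability.

Replace one autonomous row of $W$ by an independent copy, and call the new reduced form $\tilde\Pi$. Almost surely $p(\Pi)p(\tilde\Pi)>0$. The matrix $\Gamma(\Pi-\tilde\Pi)$ has at most one nonzero row, so $(\Pi-\tilde\Pi)V=0$ for some $V$ of rank three. Hence $\mathcal H_\Pi$ meets $\mathcal H_{\tilde\Pi}$, and the replacement does not change the event $\{\Pi\in\mathcal O\}$.

Up to a null set, this event therefore depends only on $W_0$. The same reasoning applies to $W'$. We condition both models on the event from now on. This preserves their equivalence, the laws and autonomy of the rows in $\mathcal A$ and $\mathcal A'$, and the hypotheses of Lemma A.2.

**Step 2: a linear relation between the functions $F_j$.** Fix $l\in\mathcal A'$. By Lemma A.1, applied before conditioning, $Q'_l=\sum_jc_jQ_j$ on $\mathcal H_*$ with constant $c_j$. We claim that

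$$F'_l(\Pi v,v)=\sum_{j\in\mathcal A}c_jF_j(\Pi v,v)\qquad\text{for all }\Pi\in\mathcal O,\ v\ne0 .\tag{11}$$

Fix a matrix $\Pi\in\mathcal O$. Let $\varphi_j$ and $\varphi'_l$ be the densities of $a_j-\gamma_j\Pi$ and $a'_l-\gamma'_l\Pi$. By (8) they are continuous and $O(\|x\|^{-k-5})$. Put $\varphi=\varphi'_l-\sum_jc_j\varphi_j$. Apply the linear map $(\gamma,a)\mapsto a-\gamma\Pi$ in each position of the tensor identity at $H\in\mathcal H_\Pi$. We get

$$\int_{xV=0}x^{\otimes3}\varphi(x)\,dx=0\qquad\text{for every }V\text{ of rank three}.$$

Contract two positions and use polar coordinates. With $\Phi(\theta)=\int_0^\infty t^{k-1}\varphi(t\theta)\,dt$, the function $\theta\,\Phi(\theta)$ integrates to zero over every great subsphere of dimension $k-4$. Its even part, $\theta\{\Phi(\theta)-\Phi(-\theta)\}/2$, must vanish. So $\Phi$ is even, and

$$\int\operatorname{sgn}(xv)\varphi(x)\,dx=\int\operatorname{sgn}(\theta v)\Phi(\theta)\,d\theta=0 .$$

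This proves (11).

**Step 3: exactly one coefficient is nonzero.** Evaluate (11) at the random $\Pi$ and a fixed $v$. By Lemma A.2 for the primed model, $\sum_jc_j\zeta_j$ is uniform on $[-1,1]$. The support of $(\zeta_j)$ contains all sign vectors, so $\sum_j|c_j|\le1$. Consequently,

$$3^{-1/2}=\Big\|\sum_jc_j\zeta_j\Big\|_{L^2}\le\sum_j|c_j|\,\|\zeta_j\|_{L^2}\le3^{-1/2}.$$

Equality forces the nonzero terms $c_j\zeta_j$ to be proportional. The support property excludes proportionality of two different $\zeta_j$. Hence one coefficient $c_{\sigma(l)}$ equals $\pm1$ and the others vanish. The $Q'_l$ are linearly independent on $\mathcal H_*$, so $\sigma$ is injective.

**Step 4: recovery of the law.** Take $\sigma(l)=1$ for notation. Let $w''$ have the law of $c_1w'_l$, independently of $W$, and let $F''=c_1F'_l$. We use the notation of Lemma A.2 for the unprimed model.

For almost every value of rows $2,\dots,d$, we have $\Pi\in\mathcal O$ for almost every $w_1$. Fix such a value. For each $v\ne0$, (10) and (11) give

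$$F''(y(t),v)=1-2G(t)\qquad\text{for }G\text{-almost every }t .\tag{12}$$

Choose $t<t'$ satisfying (12), with $G(t)$ near zero and $G(t')$ near one. With probability arbitrarily near one, expression (9) for $w''$ is positive at $t$ and negative at $t'$. Hence $\lambda(w'')>0$ almost surely.

It follows that $F''(y(t),v)=1-2G''(t)$ for all $t$, where $G''$ is the distribution function of $\xi(w'')\binom{v}{\alpha v}$. By (12), the monotone functions $G''$ and $G$ agree on a set whose $G$-values are dense in $(0,1)$. So they agree everywhere, and

$$\xi(w'')\begin{pmatrix}v\\ \alpha v\end{pmatrix}\ \overset{d}{=}\ \xi(w_1)\begin{pmatrix}v\\ \alpha v\end{pmatrix}\qquad\text{for all }v .\tag{13}$$

Now fix a typical value of $\gamma_2,\dots,\gamma_d$. This fixes $\beta$ and the map $\xi$, while $\alpha$ has a conditional density. Thus (13) holds for $\alpha$ in a set $\mathcal D$ of positive Lebesgue measure. We treat the two cases of (A4) in turn.

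Suppose that $\|\Pi\|$ has an exponential moment. Since $\tau=(\Pi v)_1$, we may choose $\mathcal D$ so that the right side of (13) always has an exponential moment. The vectors $\binom{v}{\alpha v}$ with $\alpha\in\mathcal D$ span $\mathbb R^{m-1}$, so both $\xi(w_1)$ and $\xi(w'')$ have exponential moments. The moments of the two sides of (13) are polynomials in $\alpha$. They agree on $\mathcal D$, and hence for all $\alpha$. All mixed moments of the two vectors then agree, and so do their laws.

Suppose instead that $p$ is positive everywhere. Then $\mathcal H$ is connected and $\mathcal O=\mathbb R^{d\times k}$. By (11), $F''(y,v)=F_1(y,v)$ for all $y$ and all $v\ne0$. So (13) holds for every $\alpha$. The vectors $\binom{v}{\alpha v}$ are then dense, and the Cramér–Wold theorem gives equality of the laws.

Finally, $\xi(w)$ determines $w/\lambda(w)$, whose first coordinate is $1-\gamma^{(-1)}\beta/\lambda(w)$. Therefore $\mathbb Rw'_l$ and $\mathbb Rw_1$ have the same law. □

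### A.4 Proof of Corollary 1

*Proof.* (a) The labeling argument uses cycle products, as in Rothenhäusler et al. (2015). Here $\sigma$ is a permutation; let $\kappa=\sigma^{-1}$. By independence, the tuples of lines $(\mathbb Rw_j)_j$ and $(\mathbb Rw'_{\kappa(j)})_j$ have the same law.

Suppose that $\kappa$ is not the identity. The property $\prod_j|C_{jj}|>\prod_j|C_{j\kappa(j)}|$ of a matrix $C$ is invariant under rescaling its rows. By (A2), every cycle product of $|B|$ or $|B'|$ is below one. The property therefore holds almost surely for $C=\Gamma$, and fails almost surely for the matrix with rows $\gamma'_{\kappa(j)}$. This is a contradiction. So $\sigma$ is the identity, and the normalization $\Gamma_{jj}=\Gamma'_{jj}=1$ fixes the scales.

(b) If $s=1$, then $\sigma(d)=d$. Under the other condition, the coordinate of largest modulus among the first $d$ is coordinate $d$ on $\mathbb Rw'_d$, and coordinate $\sigma(d)$ on $\mathbb Rw_{\sigma(d)}$. Again $\sigma(d)=d$. The normalization gives $w'_d\overset{d}{=}w_d$. The mean indirect effect is $\mathbb E(\Pi v)_d-\mathbb E(a_dv)$. □

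### A.5 Proof of Theorem 2

*Proof.* The weight in (7) is bounded above and away from zero, so $\mathcal H$ does not depend on $g$. Fix $H\in\mathcal H$.

**Step 1: the attainable tensors.** Write (6) as $Q_j=\int w^{\otimes3}\,d\mu_j$, where $\mu_j$ is a nonzero finite measure on $H^\perp$. Under $P_g$, this tensor is a positive multiple of $\int w^{\otimes3}e^{g_j}\,d\mu_j$. Let $L_j$ be the smallest subspace containing $w^{\otimes3}$ for $\mu_j$-almost every $w$. Define $\mu_0$ and $L_0$ similarly for the remaining block.

The map sending $g$ to these integrals is real analytic from $\mathcal G$ to $L=L_0\times\prod_jL_j$. Its derivative is surjective. Indeed, a functional annihilating $\int w^{\otimes3}h\,e^{g_j}d\mu_j$ for every test function $h$ annihilates $w^{\otimes3}$ almost everywhere, and the same holds for the block. The map is therefore open.

A functional annihilating $L_j$ defines a polynomial in $w$. For $\mu_j$-almost every $\gamma$, it vanishes on a set of positive measure in $\{a:aV=\gamma U\}$, and hence on that whole affine space. Apply this to a finite basis of such functionals, and likewise to $L_0$. We obtain one invertible $\Gamma^*$ whose rows have this property simultaneously.

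Choose $u_j=(\gamma_j^*,a_j^*)\in H^\perp$ for $j\le d$. Let $u_{d+1},\dots,u_n$ be a basis of $\{(0,a):aV=0\}$, where $n=d+k-3$. Together these vectors form a basis of $H^\perp$. Put

$$Z_j=\operatorname{span}(u_j,u_{d+1},\dots,u_n),\qquad Z_0=\operatorname{span}(u_i:i\le n,\ i\notin\mathcal A),\qquad b=d-s .$$

By scaling and taking limits, $L_j$ contains $x^{\otimes3}$ for every $x\in Z_j$. After row reduction, the same argument shows that $L_0$ contains $(x_1\wedge\dots\wedge x_b)^{\otimes3}$ for all $x_1,\dots,x_b\in Z_0$.

**Step 2: a point of $L$ with nullity $s$.** For $J\subset\{1,\dots,n\}$, let $u_J$ be the ordered exterior product of the $u_i$, $i\in J$. Define a linear map by $\iota(u_J)=u_J^{\otimes3}$. It is an injective algebra homomorphism, since $(\pm1)^3=\pm1$.

Take $x_j\in Z_j$ for $j\in\mathcal A$, and $\eta\in\Lambda^bZ_0$. By Step 1, $\iota(x_j)\in L_j$ and $\iota(\eta)\in L_0$. Their product is $\pm\iota(\omega)$, where $\omega=\eta\wedge\bigwedge_jx_j$. For almost every choice, the following three properties hold.

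1. Each $x_j$ has a nonzero coefficient on $u_j$.
2. Every coordinate $\omega_J$ with $|J|=d$ is nonzero. Each is a nonzero polynomial in the choice, since for suitable decomposable $\eta$ these coordinates are, up to sign, the maximal minors of $(I,C)$ with $C$ arbitrary.
3. No nonzero $x\in Z_0$ satisfies $x\wedge\eta=0$.

The third property is trivial if $b=0$. Otherwise $b\ge2$, and $n_0=\dim Z_0=b+k-3\ge b+3$. The exceptional $\eta$ have the form $x\wedge\eta'$. They form a semialgebraic set of dimension at most $n_0-1+\binom{n_0-1}{b-1}$. This is less than $\binom{n_0}{b}$, because $\binom{n_0-1}{b}>n_0-1$ when $2\le b\le n_0-3$.

Now suppose that $S=\sum S_{i_1i_2i_3}u_{i_1}\otimes u_{i_2}\otimes u_{i_3}$ satisfies $S\,\iota(\omega)=0$. Take indices $i_1,i_2,i_3$ that are not all equal. Since $n\ge d+3$, some set $J$ of size $d$ avoids them. It is the only set of size $d$ contained in all three sets $J\cup\{i_1\}$, $J\cup\{i_2\}$ and $J\cup\{i_3\}$. The coefficient of

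$$(u_{i_1}\wedge u_J)\otimes(u_{i_2}\wedge u_J)\otimes(u_{i_3}\wedge u_J)$$

in $S\,\iota(\omega)$ is therefore $S_{i_1i_2i_3}\omega_J$. By property 2, $S_{i_1i_2i_3}=0$.

Thus $S=\iota(x)$ for a vector $x$ with $x\wedge\omega=0$. By property 1, $x$ is a combination of the $x_j$ plus some $x_0\in Z_0$, and then $x_0\wedge\eta=0$. Property 3 gives $x_0=0$. The null space is spanned by the $\iota(x_j)$ and has dimension $s$.

**Step 3: genericity.** By Step 2, the map $S\mapsto S\,Q_0\prod_jQ_j$ has a minor of order $\dim\operatorname{Sym}^3(H^\perp)-s$ that is a nonzero polynomial on $L$. Composing it with the open map of Step 1 gives an analytic function $\Delta_H$ on $\mathcal G$. The set $\{\Delta_H\ne0\}$ is open and dense, and $\dim\mathcal N(H)\le s$ on it.

Its complement is null for any Gaussian measure with full support. To see this, take an orthonormal basis $h_1,h_2,\dots$ of the Cameron–Martin space, whose span is dense in $\mathcal G$. For every $g$ there is a $q$ such that $\Delta_H$ does not vanish identically on $g+\operatorname{span}(h_1,\dots,h_q)$. On such a slice, the zero set is Lebesgue null and the conditional Gaussian law has a density. Fubini's theorem and a union over $q$ prove the claim.

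Intersect the sets $\{\Delta_H\ne0\}$ over a countable dense subset of $\mathcal H$. For $g$ in this intersection, Lemma 1 shows that the nullity equals $s$ on that subset, and that no equation outside $\mathcal A$ is autonomous. □

### A.6 Proof of Corollary 2

*Proof.* The bounded Lipschitz distance between the empirical laws of the $\hat\Pi_i$ and the $\Pi_i$ is at most $N^{-1}\sum_i\min(2,\|\hat\Pi_i-\Pi_i\|)$. By (A1), its expectation tends to zero as $T\to\infty$, uniformly in $N$. The empirical law of the $\Pi_i$ converges weakly to the true law. Since the true model belongs to $\mathcal P$, the law of $\Pi$ implied by $\hat P$ converges to the true law in probability.

The map from a model to its law of $\Pi$ is continuous on $\mathcal P$, because $\Gamma$ is almost surely invertible under each member. Consider the members whose identified component lies at distance at least $\epsilon$ from the truth. They form a compact set. By Corollary 1, their laws of $\Pi$ stay a positive distance from the true law. Consistency follows.

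It remains to check that the class described after Corollary 2 is compact. Its conditional densities lie in a compact convex subset $\mathcal F$ of $C^1$, by the Arzelà–Ascoli theorem. Along any sequence of models, the laws of the pairs $(\Gamma,f(\cdot\mid\Gamma))$ have a weakly convergent subsequence. In the limit, averaging the density given $\Gamma$ produces an element of $\mathcal F$. Independence and the support constraint are preserved under weak limits, so the limiting model belongs to the class. □
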